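# Tight Bounds for Cross-Validation of Nearly Quadratic Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For the sample mean under squared loss, $k$-fold cross-validation reduces the hold-out variance by a factor of at least $k/3$, with no noise assumption. We determine how much of this guarantee survives convex regularization. In dimension $d$, for bounded condition number $\kappa$ and squared loss up to an example-dependent offset, the worst-case reduction is

$$\Theta\Big(\max\big\{1,\;k\,(\ln\Delta/\Delta^2)^{1/3}\big\}\Big),\qquad \Delta=3+d\Big(\frac{\kappa-1}{\kappa+1}\Big)^4 .$$

In the worst case, the loss stability bound misses this rate by a polynomial factor. The same rate is tight for empirical risk minimization with general smooth, strongly convex losses, provided each fold has at least $64\kappa^4d$ examples and the gradient at the optimum satisfies a fourth-moment condition.

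## 1. Introduction

Cross-validation averages $k$ hold-out estimates of the error of a learning algorithm. Independent estimates would give a $k$-fold drop in variance, but the estimates share their data. Most guarantees of a drop of this order need a stable algorithm, together with enough noise in the loss to dominate the dependence between folds. The second condition is restrictive. It typically fails when the loss is the difference between the errors of two similar predictors.

Kumar, Lokshtanov, Vassilvitskii, and Vattani (Kumar et al., 2013) found a case that needs no noise. They bounded the variance reduction through the *exchange ratio*, which compares the loss stability of an algorithm with the variance of its loss. For the sample mean under squared loss, this ratio is at most $2$ for every distribution with a finite fourth moment. The reduction is therefore at least $k/3$.

One might expect the same from any well-conditioned convex estimator. We show that this is false, and we find the exact extent of the failure. Add a convex regularizer to mean estimation in $\mathbb R^d$, so that the objective has condition number $\kappa=O(1)$. Allow the loss an offset that depends only on the example, and put $\varepsilon=(\kappa-1)/(\kappa+1)$. The worst case is then governed by $\Delta=3+\varepsilon^4d$. For every number and size of folds, the reduction falls short of $k$ by a factor of

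$$\Theta\big(\min\{k,\ (\Delta^2/\ln\Delta)^{1/3}\}\big)$$

(Theorems 1 and 2). Thus an $\Omega(k)$ guarantee for all $k$ survives exactly when $\varepsilon=O(d^{-1/4})$. For any fixed $\kappa>1$, dimension $O(k^{3/2}\sqrt{\log k})$ suffices to limit the reduction to a constant, however large the folds are.

The exchange ratio obeys a different law. With $m$ training examples, its worst case over the same class is $\Theta(\min\{m,\Delta\})$ (Theorem 3). At $\Delta=k$, loss stability guarantees only a constant reduction for the class, while the true worst-case reduction has order $(k\log k)^{1/3}$. Finally, we extend the tight bound to general smooth, strongly convex losses, under a fourth-moment condition and for folds of size at least $64\kappa^4d$ (Theorem 4).

Our lower bounds are worst-case constructions. Their regularizers and distributions depend on the sample size, and their offset measures squared loss relative to a fixed baseline.

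## 2. Related work

Blum, Kalai, and Langford (Blum et al., 1999) showed that cross-validation is no worse than a single hold-out. Kale, Kumar, and Vassilvitskii (Kale et al., 2011) related the gain to stability. Kumar et al. (2013) introduced loss stability and gave a step-function algorithm that gains only a constant factor. Nachum, Urbanke, and Weinberger (Nachum et al., 2025; 2026) proved further lower bounds for classification. Pintelas (2026) and Du et al. (2026) found the exact worst case over all symmetric algorithms; for many large folds, the reduction tends to $e$. We show that a constant reduction already occurs arbitrarily close to the quadratic objective, and we identify the order of the dimension this requires.

Pintelas (2026) also computes the variance for ridge regression and other convex estimators in linear models whose dimension is proportional to the sample size. Our bounds are uniform over distributions, and our examples have dimension independent of the fold size.

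A close relative of the exchange ratio controls the central limit theorem of Bayle et al. (2020). Bayle, Janson, and Mackey (Bayle et al., 2026) showed that it can diverge when two Lasso fits are compared. Their penalty is not smooth, and their theorems bound relative stability rather than the variance reduction. Our results show that the exchange ratio and the variance reduction follow different worst-case laws.

We borrow several ideas. The expansion in Lemma 2 is that of Hoeffding (1948), applied to fold covariances as in (Pintelas, 2026). The oscillating term in Section 6 adapts the step function of Kumar et al. (2013). Using extra coordinates to let a convex objective distinguish samples is familiar from stochastic convex optimization (Shalev-Shwartz et al., 2010). Our regularizers come from the extension theorem of Wells (1973), and Lemma 4 uses a change of measure in the manner of Chapman and Robbins (1951).

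## 3. Preliminaries

A set $U$ of $nk$ independent examples from a distribution $\mathcal D$ is split into folds $T_1,\dots,T_k$ of size $n\ge1$, where $k\ge2$. Each training set has $m=n(k-1)$ examples. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Constants in the theorems and proofs are absolute.

A *kernel* is a square-integrable function $f(T,z)$ of a training set and a test example that is symmetric in $T$ and satisfies $\mathrm E_z f(T,z)=0$. The kernel of an algorithm $\mathcal A$ is its unbiased loss,
$$f(T,z)=\ell(\mathcal A(T),z)-\mathrm E_{z'}\ell(\mathcal A(T),z').$$
The *discrepancies* of a kernel are
$$\mathtt{disc}_i=\frac1n\sum_{z\in T_i}f(U\setminus T_i,z),\qquad \mathtt{disc}_{\rm cv}=\frac1k\sum_{i=1}^k\mathtt{disc}_i .$$
Let $\|f\|^2=\mathrm Ef^2=n\,\mathbf{var}(\mathtt{disc}_1)$ and $\|f\|_{\rm cv}^2=nk\,\mathbf{var}(\mathtt{disc}_{\rm cv})$. Both $\|\cdot\|$ and $\|\cdot\|_{\rm cv}$ satisfy the triangle inequality. Write $\mathbf{cov}(f)=\mathrm E[\mathtt{disc}_1\mathtt{disc}_2]$.

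The *loss stability* $\mathrm{ls}(f)$ is the expected squared change in $f(T,z)$ when one training example is redrawn. Lemmas 3 and 4 and Theorem 1 of (Kumar et al., 2013) give
$$\|f\|_{\rm cv}^2=\|f\|^2+m\,\mathbf{cov}(f)\le\|f\|^2+m\,\mathrm{ls}(f).\tag{1}$$
For $\|f\|>0$, define the *inflation* and the *exchange ratio* by
$$I=\frac{\|f\|_{\rm cv}^2}{\|f\|^2},\qquad \rho=\frac{m\,\mathrm{ls}(f)}{\|f\|^2}.$$
Then $\mathbf{var}(\mathtt{disc}_{\rm cv})=(I/k)\,\mathbf{var}(\mathtt{disc}_1)$, so the variance reduction is $k/I$. We always have $I\le k$, $I\le1+\rho$, and $\rho\le2m$. Rescaling $f$ changes neither $I$ nor $\rho$.

## 4. Regularized mean estimation

**Definition 1.** In a *$(d,\kappa)$-instance*, the examples are pairs $z=(x,y)\in\mathbb R^d\times\mathbb R$ with $\mathrm E|x|^4<\infty$ and $\mathrm Ey^2<\infty$. The loss and the algorithm are
$$\ell(\theta,z)=\tfrac12|\theta-x|^2+y,\qquad \mathcal A(T)=\arg\min_\theta\ \frac1m\sum_{z\in T}\ell(\theta,z)+R(\theta),$$
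where $R$ is convex and has a $(\kappa-1)$-Lipschitz gradient.

The offset $y$ does not affect training. Taking $y=0$ gives the usual squared loss, and $y=-|x|^2/2$ compares $\theta$ with the fixed hypothesis $0$. Throughout, put
$$\varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \eta=1-\varepsilon,\qquad \Delta=3+\varepsilon^4d,\qquad \varphi=\Big(\frac{\Delta^2}{\ln\Delta}\Big)^{1/3}.$$
Note that $\eta=(1+\varepsilon)/\kappa\ge1/\kappa$ and $\sqrt\Delta\le\varphi\le\Delta$. Let $X=x-\mathrm Ex$, and let $S$ be the sum of $X$ over the training set.

**Lemma 1.** *(a) After multiplication by $-(1+\varepsilon)m$, the kernel of a $(d,\kappa)$-instance has the form*
$$f(T,z)=a(z)+\langle X,F(S)\rangle,\qquad F(u)=u+\Psi(u),\tag{2}$$
*where $\mathrm Ea=0$, $\mathrm E\Psi(S)=0$, and $\Psi$ is $\varepsilon$-Lipschitz.*

*(b) Suppose $x$ has finite support and mean zero, and $\Phi:\mathbb R^d\to\mathbb R$ has an $\varepsilon$-Lipschitz gradient. Then $\langle x,S+\nabla\Phi(S)\rangle$ is a nonzero multiple of the kernel of some $(d,\kappa)$-instance.*

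*Proof.* The function $\Lambda=\frac12|\cdot|^2+R$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Equivalently, its convex conjugate $\Lambda^*$ is $1/\kappa$-strongly convex with a $1$-Lipschitz gradient. Since $(1+\varepsilon)/\kappa=1-\varepsilon$, this holds exactly when $Q=(1+\varepsilon)\Lambda^*-\frac12|\cdot|^2$ has an $\varepsilon$-Lipschitz gradient.

The algorithm outputs $\theta=\nabla\Lambda^*(\mathrm Ex+S/m)$. Its kernel is $a_0(z)-\langle X,\theta\rangle$, where $a_0$ is $|x|^2/2+y$ minus its mean. Moreover,
$$(1+\varepsilon)m\,\theta=m\,\mathrm Ex+S+m\nabla Q(\mathrm Ex+S/m).$$
Absorbing the contribution of the mean of this vector into $a$ proves (a). For (b), take $Q(u)=\Phi(mu)/m^2$, which determines $R$, and take $y=C-|x|^2/2$ for a constant $C$. Then $a_0=0$. □

The constant $C$ can be chosen to make the loss nonnegative. If $\kappa=1$, then $\Psi=0$, and (2) gives $\rho\le2$ in every dimension and for every offset. So neither dimension nor offsets alone weaken the $k/3$ guarantee.

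## 5. Cross-validation from convexity

Our upper bound is as follows.

**Theorem 1.** *Every $(d,\kappa)$-instance satisfies*
$$\mathbf{var}(\mathtt{disc}_{\rm cv})\le\frac{O(\kappa^4\varphi)}{k}\,\mathbf{var}(\mathtt{disc}_1).$$

The proof sets aside the roughly $\varphi$ largest examples, at a cost of a factor $O(\varphi)$. The other examples could make the folds strongly dependent only by sharing a direction of large variance. We show that the estimator must follow the data in such a direction, which makes the hold-out variance large too.

We begin with a reduction to leave-one-out. Given independent examples $z_1,\dots,z_{m+1}$, let $f_i$ be the value of $f$ with test example $z_i$ and the others as training set.

**Lemma 2.** *Every kernel satisfies $m\,\mathbf{cov}(f)\le\frac1{m+1}\mathrm E\big(\sum_if_i\big)^2$.*

*Proof.* Write the Hoeffding expansion $f(T,z)=\sum_{J\subseteq T}h_{|J|}(J;z)$. Each $h_j$ is symmetric in $J$ and has mean zero in every argument, so terms on different sets of examples are orthogonal. Let $\alpha_j=\mathrm Eh_j^2$, and for $|J|=j-1$ let
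$$\beta_j=\mathrm E\big[h_j(J\cup z';z)\,h_j(J\cup z;z')\big].$$
Two training sets share $m-n$ examples in the $k$-fold scheme and $m-1$ in the leave-one-out scheme. Hence
$$\mathbf{cov}(f)=\sum_{j\ge1}\binom{m-n}{j-1}\beta_j,\qquad \frac{\mathrm E(\sum_if_i)^2}{m+1}=\alpha_0+\sum_{j\ge1}\binom mj(\alpha_j+j\beta_j).$$
The sum of $h_j$ over the $j+1$ choices of test argument has second moment $(j+1)(\alpha_j+j\beta_j)$. Thus $\alpha_j+j\beta_j\ge0$, and
$$m\binom{m-n}{j-1}\beta_j\le\frac mj\binom{m-1}{j-1}(\alpha_j+j\beta_j)=\binom mj(\alpha_j+j\beta_j).$$
Sum over $j$. □

For the rest of this section $f$ has the form (2). Put
$$\Sigma=\mathrm EXX^\top,\qquad \tau=\operatorname{tr}\Sigma,\qquad V=\mathrm E\,F(S)^\top\Sigma F(S),\qquad \delta=\varepsilon^2\tau\sqrt m .$$
Since $\mathrm EF(S)=0$, we have $\|f\|^2=\mathrm Ea^2+V\ge V$.

**Lemma 3.** *(a) $V\ge\eta^2m\tau^2/d$, and hence $\delta\le\kappa\sqrt{\Delta V}$.*

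*(b) If $Y,Y'$ are i.i.d. with $\mathrm EYY^\top=M\preceq\Sigma$, then for every $u$,*
$$m\,\mathrm E\langle Y,F(u+Y')-F(u)\rangle^2\le4V+6\delta\sqrt m\,\|M\|_{\rm op}.$$

*(c) If $X',X''$ are independent copies of $X$, then for every $u$,*
$$m\,\mathrm E\langle X,F(u+X')-F(u+X'')\rangle^2\le40\kappa^2\Delta V.$$

*Proof.* (a) We have $\mathrm E\langle S,F(S)\rangle=\mathrm E\langle S,F(S)-F(0)\rangle\ge\eta m\tau$. The vector $S$ lies in the range of $\Sigma$, and $\mathrm ES^\top\Sigma^+S\le md$, where $\Sigma^+$ is the pseudoinverse. By Cauchy–Schwarz, $\mathrm E\langle S,F(S)\rangle\le\sqrt{mdV}$.

(b) Since $S=F(S)-\Psi(S)$ and $\mathrm E|\Psi(S)|^2\le\mathrm E|\Psi(S)-\Psi(0)|^2\le\varepsilon^2m\tau$,
$$m\operatorname{tr}M^2\le\mathrm ES^\top MS\le2V+2\delta\sqrt m\,\|M\|_{\rm op}.\tag{3}$$
The expectation in (b) is at most $2\operatorname{tr}M^2+2\varepsilon^2\tau\|M\|_{\rm op}$. Now apply (3).

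(c) Let $t=\sqrt m\,\|\Sigma\|_{\rm op}$. By (3), $t^2\le2V+2\delta t$, so $t\le\sqrt{2V}+2\delta\le3\kappa\sqrt{\Delta V}$. The bound in (b) with $M=\Sigma$ is therefore at most $20\kappa^2\Delta V$. The expectation in (c) is twice an expected variance over $X'$, so it is at most twice the expectation in (b). □

If $m<2\varphi$, then $I\le k\le m+1=O(\varphi)$ and Theorem 1 holds. So assume $p=\varphi/m\le1/2$. Call an example *heavy* if $|X|$ is in the top $p$ fraction of its distribution, and *light* otherwise. Ties are broken by an independent uniform variable attached to each example. Light examples satisfy $|X|^2\le\tau/p$. Define
$$\nu=\mathrm E[X\mid\text{light}],\qquad Y=(X-\nu)\mathbf 1_{\rm light},\qquad \Gamma=\mathrm EYY^\top,\qquad \gamma=\|\Gamma\|_{\rm op}.$$
Then $\mathrm EY=0$, $\Gamma\preceq\Sigma$, and $|Y|\le b:=2\sqrt{m\tau/\varphi}$. The next lemma is the main step.

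**Lemma 4.** $\delta\sqrt m\,\gamma=O(\kappa^4\varphi)\,V$.

*Proof.* We may assume $\varepsilon,\gamma>0$. Let $\mathbf e$ be a unit top eigenvector of $\Gamma$, and put $w=\langle\mathbf e,Y\rangle$ and $Z=\langle\mathbf e,F(S)\rangle$. Since $\Sigma\succeq\gamma\,\mathbf e\mathbf e^\top$,
$$\mathrm EZ^2\le V/\gamma.\tag{4}$$
Let $A=\frac12\sqrt{\ln\Delta}\ge\frac12$. We claim that
$$\sqrt m\,\gamma\le8\kappa\Delta^{1/8}\sqrt V+\frac{256A^2\delta}{\varphi}+\frac{32\kappa^2\delta}{A\sqrt\varphi}.\tag{5}$$
Split $w=w_0+w_1$, where $w_0=w\,\mathbf 1[|w|>4\varepsilon b]$.

*Case 1: $\mathrm Ew_0^2\ge\eta\gamma/2$.* Let $v=(w_0-\mathrm E[w_0\mid\text{light}])\mathbf 1_{\rm light}$. Then
$$\mathrm Ev=0,\qquad \mathrm Ev^2\le\mathrm Ew_0^2=\mathrm Evw,\qquad \mathrm E|v|\le2\,\mathrm E|w_0|\le\frac{\mathrm Ew_0^2}{2\varepsilon b}.$$
For fixed $u$ and a light example, $\langle\mathbf e,F(u+X)-F(u+\nu)\rangle$ is within $\varepsilon b$ of $w$. Hence $\mathrm E[v\langle\mathbf e,F(u+X)\rangle]\ge\mathrm Ew_0^2/2$. Summing over the training set gives $\mathrm E[Z\sum_iv(z_i)]\ge m\mathrm Ew_0^2/2$. By Cauchy–Schwarz,
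$$\mathrm EZ^2\ge m\mathrm Ew_0^2/4\ge\eta m\gamma/8.$$
With (4), this gives $m\gamma^2\le8\kappa V$, which implies (5).

*Case 2: $\mathrm Ew_0^2<\eta\gamma/2$.* Let $v=(w_1-\mathrm E[w_1\mid\text{light}])\mathbf 1_{\rm light}$. Then
$$\mathrm Ev=0,\qquad |v|\le8\varepsilon b,\qquad \mathrm Ev^2\le\gamma,\qquad \mathrm Evw\ge(1-\eta/2)\gamma.$$
Put $\lambda=A/\sqrt{m\gamma}$. If $8\varepsilon b\lambda>1$, then $\sqrt m\,\gamma<256A^2\delta/\varphi$ and (5) holds. Otherwise $\mathcal D_\pm=(1\pm\lambda v)\mathcal D$ are probability distributions.

Couple them so that the two draws agree on the common part $(1-\lambda|v|)\mathcal D$. The remaining parts, $2\lambda\max(\pm v,0)\mathcal D$, are supported on light examples. The difference $G=X_+-X_-$ has mean $2\lambda\mathrm E[vY]$, and so
$$\langle\mathbf e,\mathrm EG\rangle\ge(2-\eta)\lambda\gamma,\qquad |\mathrm EG|\le2\lambda\gamma,\qquad \mathrm E|G|^2\le4\lambda\mathrm E\big[|v||Y|^2\big]\le4\lambda b\sqrt{\gamma\tau}.$$
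Take $m$ independent coupled pairs, with sums $S_\pm$. Then $\mathrm E|S_+-S_-|\le m|\mathrm EG|+\sqrt{m\mathrm E|G|^2}$. Since $\Psi$ is $\varepsilon$-Lipschitz, the means of $Z$ under $\mathcal D_\pm^m$ satisfy
$$\mathrm E_+Z-\mathrm E_-Z\ge\eta A\sqrt{m\gamma}-\varepsilon\big(8Am\tau/\sqrt\varphi\big)^{1/2}.\tag{6}$$
On the other hand, Cauchy–Schwarz with the likelihood ratio and (4) give
$$|\mathrm E_\pm Z|\le(1+\lambda^2\gamma)^{m/2}\sqrt{V/\gamma}\le\Delta^{1/8}\sqrt{V/\gamma}.$$
If the term subtracted in (6) is at least half of the first term, then $\sqrt m\,\gamma\le32\kappa^2\delta/(A\sqrt\varphi)$. If not, then $\eta A\sqrt{m\gamma}/2\le2\Delta^{1/8}\sqrt{V/\gamma}$, so $\sqrt m\,\gamma\le8\kappa\Delta^{1/8}\sqrt V$. This proves (5).

Multiplying (5) by $\delta$ and using Lemma 3(a),
$$\delta\sqrt m\,\gamma=O(\kappa^4)\Big(\Delta^{5/8}+\frac{\Delta\ln\Delta}{\varphi}+\frac{\Delta}{\sqrt{\varphi\ln\Delta}}\Big)V.$$
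The last term in parentheses equals $\varphi$, and the other two are $O(\varphi)$. □

*Proof of Theorem 1.* By (1) and Lemma 2, it suffices to show that
$$\mathrm E\Big(\sum_if_i\Big)^2=O(\kappa^4\varphi)(m+1)\|f\|^2.$$
Let $g(T)=\mathrm E_z[f(T,z)\mid z\text{ light}]$, and split $f$ according to the test example:
$$f=g\mathbf 1_{\rm light}+f\mathbf 1_{\rm heavy}+f^\circ,\qquad f^\circ=(f-g)\mathbf 1_{\rm light}.$$
We bound the second moments of the three resulting sums.

*The first sum.* Since $(1-p)g=-\mathrm E_z[f\mathbf 1_{\rm heavy}]$, we have $\mathrm Eg^2\le4p\|f\|^2$. The second moment is at most $4p(m+1)^2\|f\|^2\le8\varphi(m+1)\|f\|^2$.

*The second sum.* Let $N$ be the number of heavy examples in $T=\{z_1,\dots,z_m\}$. By Cauchy–Schwarz, the second moment is at most $(m+1)\mathrm E[(1+N)f^2]$. Let $\mathcal B$ be the event that more than $2\varphi$ of $z_2,\dots,z_m$ are heavy. By Chebyshev's inequality, $\Pr[\mathcal B]\le1/\varphi$. By symmetry,
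$$\mathrm E[(1+N)f^2]\le(2\varphi+2)\|f\|^2+m\,\mathrm E\big[f^2\,\mathbf 1_{z_1\text{ heavy}}\mathbf 1_{\mathcal B}\big].$$
Let $f'$ be $f$ with $z_1$ redrawn, so that $f'$ is independent of $z_1$. Use $f^2\le2f'^2+2(f-f')^2$, and apply Lemma 3(c) conditionally on $z_2,\dots,z_m$. The last term above is then at most
$$2\varphi\|f\|^2+80\kappa^2\Delta V/\varphi=O(\kappa^2\varphi)\|f\|^2.$$

*The third sum.* Its second moment is $(m+1)(\|f^\circ\|^2+m\,\mathrm Ef_1^\circ f_2^\circ)$, and $\|f^\circ\|\le\|f\|$. We can write $f^\circ=a^\circ(z)+\langle Y,F(S)\rangle$, where $a^\circ$ has mean zero and vanishes on heavy examples. Condition on $u=\nu+\sum_{j\ge3}X_j$, and set
$$q(z)=a^\circ(z)+\langle Y,F(u)\rangle,\qquad r_{ij}=\langle Y_i,F(u+Y_j)-F(u)\rangle.$$
Then $f_1^\circ f_2^\circ=(q(z_1)+r_{12})(q(z_2)+r_{21})$: the factors agree when both examples are light, and both products vanish otherwise. Since $q(z_i)$ and $r_{ij}$ have mean zero over $z_i$,
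$$m\,\mathrm Ef_1^\circ f_2^\circ=m\,\mathrm Er_{12}r_{21}\le m\,\mathrm Er_{12}^2\le4V+6\delta\sqrt m\,\gamma=O(\kappa^4\varphi)V,$$
by Lemmas 3(b) and 4. □

## 6. Is good conditioning enough?

The dimension in Theorem 1 may look like an artifact, since the hypothesis is a $1$-Lipschitz function of the sample mean in every dimension. In fact the dependence is exact, including the logarithm.

**Theorem 2.** *For all $n,d,\kappa\ge1$ and $k\ge2$, there is a finitely supported $(d,\kappa)$-instance with*
$$\mathbf{var}(\mathtt{disc}_{\rm cv})\ge\frac{\Omega(\min\{k,\varphi\})}{k}\,\mathbf{var}(\mathtt{disc}_1)>0.$$
*It also satisfies $\mathrm E|X|^4\le m(\mathrm E|X|^2)^2$.*

We use the extension theorem of Wells in the case where all prescribed function values are zero.

**Lemma 5** (Wells, 1973; see also Azagra et al., 2018, Theorem 3.4). *Let $E\subseteq\mathbb R^d$, $G:E\to\mathbb R^d$, and $\varepsilon>0$. Suppose that for all $u,u'\in E$,*
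$$2\varepsilon\,|\langle G(u)+G(u'),u-u'\rangle|+|G(u)-G(u')|^2\le\varepsilon^2|u-u'|^2.\tag{7}$$
*Then some $\Phi:\mathbb R^d\to\mathbb R$ with an $\varepsilon$-Lipschitz gradient satisfies $\nabla\Phi=G$ on $E$.*

In our construction, the nonzero examples share one coordinate, and each has a much larger entry in a random second coordinate. The large entries keep distinct training sums far apart. This leaves room for the regularizer to cancel the trend in the shared coordinate and put an oscillation in its place.

*Proof of Theorem 2.* We may assume $\varepsilon\le1/2$, since lowering a larger $\kappa$ to $3$ changes $\Delta$ by a factor of at most $16$. Let $s=\min\{(k-1)/4,\ \varphi/128\}$. If $s<2000$, take $R=0$, $y=0$, and $x$ uniform on two opposite unit vectors. This instance has $I=\rho=2$, which suffices.

So assume $s\ge2000$, and set
$$q=d-1,\qquad p=\frac sm\le\frac1{4n},\qquad B=2\sqrt{s\ln s},\qquad L^2=\frac{16B}{\varepsilon^2}.$$
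Since $s\le\varphi/128\le\Delta$ and $\varphi^{3/2}=\Delta/\sqrt{\ln\Delta}$,
$$256Bs=512\,s^{3/2}\sqrt{\ln s}\le\Delta/2\le\varepsilon^4q.\tag{8}$$

*The instance.* Let $e_0,\dots,e_q$ be the standard basis, and put $x=\sigma(e_0+Le_j)$. Here $j$ is uniform on $\{1,\dots,q\}$. Independently, $\sigma$ is $\pm1$ with probability $p/2$ each and is $0$ otherwise. The moment condition holds because $\mathrm E|x|^4/(\mathrm E|x|^2)^2=1/p\le m$.

Every training sum has the form $S=te_0+Lv$, where $v=\sum_{j\ge1}v_je_j$ has integer coordinates and $t=\sum_jv_j$. Let $[t]_B$ be the point of $[-B,B]$ nearest to $t$. On the set of possible sums, prescribe
$$G(S)=\big(\sqrt B\sin(\pi t/2)-[t]_B\big)e_0.$$
To check (7), take two sums and let $r=|t-t'|$. If $r=0$, the left side vanishes. If $r\ge1$, it is at most
$$8\varepsilon Br+\big(2\sqrt B+\min\{r,2B\}\big)^2\le4Br+8B+4Br\le16Br.$$
By integrality, $|v-v'|^2\ge r$, so the right side is at least $\varepsilon^2L^2r=16Br$.

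Lemmas 5 and 1(b) now give an instance whose kernel is proportional to $f=f^{(1)}+f^{(2)}+f^{(3)}$, where
$$f^{(1)}=\sigma\sqrt B\sin(\pi t/2),\qquad f^{(2)}=\sigma(t-[t]_B),\qquad f^{(3)}=\sigma L^2v_j,$$
and $\sigma,j$ belong to the test example.

*The oscillation.* Clearly $\|f^{(1)}\|^2\le Bp$. Let $t_1,t_2$ be the sums of $\sigma$ over the first two folds, and let $t_0$ be the sum over the rest. Regrouping the factors of $\mathtt{disc}_1\mathtt{disc}_2$ by fold,
$$\mathbf{cov}(f^{(1)})=B\;\mathrm E_{t_0}\Big(\mathrm E_{t_1}\Big[\frac{t_1}n\sin\frac{\pi(t_0+t_1)}2\Big]\Big)^2.$$
We have $\mathrm E\exp(\mathrm i\pi\sigma/2)=1-p$ and $\mathrm E[\sigma\exp(\mathrm i\pi\sigma/2)]=\mathrm ip$. So the inner expectation is $p(1-p)^{n-1}\cos(\pi t_0/2)$. Also $(1-p)^{2n-2}\ge1/2$, and
$$\Pr[t_0\text{ is even}]=\tfrac12\big(1+(1-2p)^{m-n}\big)\ge\tfrac12.$$
Therefore $\mathbf{cov}(f^{(1)})\ge Bp^2/4$, and (1) gives $\|f^{(1)}\|_{\rm cv}^2\ge Bps/4$.

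*The remaining trend.* For $|\lambda|\le1$, we have $\mathrm E\exp(\lambda t)\le\exp(s\lambda^2)$. Take $\lambda=\sqrt{(\ln s)/s}$ and use $\max(\xi,0)^2\le\lambda^{-2}\exp(\lambda\xi)$ to obtain
$$\mathrm E(t-[t]_B)^2\le2\lambda^{-2}\exp(s\lambda^2-\lambda B)=2/\ln s\le1.$$
Thus $\|f^{(2)}\|^2\le p$. The map $t\mapsto t-[t]_B$ is $1$-Lipschitz, so $\mathrm{ls}(f^{(2)})\le2p^2$. By (1), $\|f^{(2)}\|_{\rm cv}^2\le3ps$.

*The other coordinates.* By (8), $\|f^{(3)}\|^2=pL^4s/q\le Bp$. This kernel is a sum of mean-zero contributions from single training examples, so $m\,\mathrm{ls}(f^{(3)})=2\|f^{(3)}\|^2$. Hence $\|f^{(3)}\|_{\rm cv}^2\le3Bp$.

Since $B,s\ge192$, the triangle inequality yields
$$\|f\|\le3\sqrt{Bp},\qquad \|f\|_{\rm cv}\ge\sqrt{Bps}\Big(\frac12-\sqrt{\frac3B}-\sqrt{\frac3s}\Big)\ge\frac{\sqrt{Bps}}4.$$
Thus $I\ge s/144$. □

## 7. Limits of loss stability

Could Theorem 1 be recovered from $I\le1+\rho$ by a better estimate of the exchange ratio? The next result rules this out.

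**Theorem 3.** *Every $(d,\kappa)$-instance with a nonzero kernel has $\rho\le\min\{2m,40\kappa^2\Delta\}$. For all $m,d,\kappa\ge1$, some $(d,\kappa)$-instance has $\rho=\Omega(\min\{m,\Delta\})$.*

*Proof.* The upper bound follows from Lemma 3(c). For the lower bound, we may again assume $\varepsilon\le1/2$. The two-point instance has $\rho=2$, so we may also assume $\varepsilon^4d\ge1$.

Let $q=\lfloor(d-1)/2\rfloor$, and take orthonormal vectors $e_0,e_1,\dots,e_q,e_1',\dots,e_q'$. Put
$$s=\min\{m/2,\varepsilon^4q\},\qquad p=s/m,\qquad L=2/\varepsilon.$$
We let a further parameter $M$ tend to infinity with the others fixed. With probability $p$, an example is *small*, $x=\pm e_j$. With probability $p/(ML)^2$, it is *large*, $x=\pm M(e_0+Le_j')$. Otherwise $x=0$. Signs and indices are uniform and independent.

Let $v$ be the sum of the small training examples. On sums with at most one large example, prescribe
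$$G(v)=\frac\varepsilon2(-1)^{\sum_jv_j}e_0,\qquad G\big(v\pm M(e_0+Le_j')\big)=\mp Me_0.$$
Condition (7) holds for $M\ge3$:

- If two distinct sums have no large example, the left side is at most $\varepsilon^2$ and their distance is at least $1$.
- If each has a large example, the left side is $0$ for equal signs. For opposite signs it is $4M^2$, and the right side is at least $8M^2$.
- If only one has a large example, the left side is at most $2(M+1)^2$, and the right side is at least $4M^2$.

Lemmas 5 and 1(b) give an instance with kernel proportional to $f=\langle x,F(S)\rangle$, where $F(u)=u+\nabla\Phi(u)$.

With no large training example, $F(S)=v\pm\frac\varepsilon2e_0$, so $\mathrm E_zf^2=p|v|^2/q+p\varepsilon^4/16$. With exactly one, $F(S)=v\pm MLe_j'$, so $\mathrm E_zf^2=p|v|^2/q+p(ML)^2/q$. This case has probability at most $s/(ML)^2$. Two or more occur with probability $O(M^{-4})$, and then $\mathrm E_zf^2=O(M^2)$, with constants depending on the fixed parameters. Since $\mathrm E|v|^2=s$, for large $M$ we get
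$$\|f\|^2\le2ps/q+p\varepsilon^4/16+o(1)\le3p\varepsilon^4.$$

Now redraw one training example. With probability tending to $2p(1-p)\ge p$, no large example is present and the redraw exchanges a zero example with a small one. The $e_0$ coordinate of $F(S)$ then changes by $\varepsilon$, and its $e_j'$ coordinates stay at zero. Large test examples alone contribute $p\varepsilon^2/L^2=p\varepsilon^4/4$ to the expected squared change. Hence $\mathrm{ls}(f)\ge(1-o(1))p^2\varepsilon^4/4$, and $\rho\ge s/13$ for large $M$. □

The construction exploits influence in one direction: small training examples affect the loss on large test examples. Loss stability counts this in full, whereas the covariance between folds requires two examples to influence each other (Kumar et al., 2013, Lemma 5).

## 8. General convex losses

In a $(d,\kappa)$-instance, the curvature of the objective does not depend on the data. For large folds, this restriction can be replaced by a moment condition.

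**Theorem 4.** *Let each $\ell(\cdot,z)$ be $1$-strongly convex on $\mathbb R^d$ with a $\kappa$-Lipschitz gradient, and let $\mathcal A$ minimize the training loss. Suppose the expected loss $\bar\ell$ is finite, with minimizer $\theta^*$, and put $X=-\nabla\ell(\theta^*,z)$. Assume that*
$$\mathrm E\,\ell(\theta^*,z)^2<\infty,\qquad \mathrm E|X|^4\le m(\mathrm E|X|^2)^2<\infty,\qquad n\ge64\kappa^4d.$$
*Then $\mathbf{var}(\mathtt{disc}_{\rm cv})\le O(\kappa^4\varphi/k)\,\mathbf{var}(\mathtt{disc}_1)$. For bounded $\kappa$, the worst-case inflation under these assumptions is $\Theta(\min\{k,\varphi\})$.*

*Proof.* Adding $R$ to the loss does not change the kernel, so Theorem 2 supplies the lower bound. For the upper bound, translate so that $\theta^*=0$. Then $\mathrm EX=0$. Let $\tau=\mathrm E|X|^2$, and define
$$\tilde\ell(\theta,z)=\bar\ell(\theta)-\langle X,\theta\rangle+\ell(0,z)-\bar\ell(0),\qquad r=\ell-\tilde\ell.$$
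Minimizing $\tilde\ell$ has the same output and the same kernel $\tilde f$ as a $(d,\kappa)$-instance with $x=X$ and $R=\bar\ell-\frac12|\cdot|^2$. Undoing the scaling of Lemma 1 in Lemma 3(a) gives
$$\|\tilde f\|\ge\frac{\tau}{\kappa\sqrt{md}}.\tag{9}$$
The remainder $r$ and its gradient vanish at $\theta=0$ and have mean zero over $z$ at every $\theta$. Also, $\nabla r$ is $\kappa$-Lipschitz.

Let $\hat\theta$ and $\tilde\theta$ minimize the two training losses. Then $\tilde\theta=H(S/m)$, where $H=(\nabla\bar\ell)^{-1}$ is $1$-Lipschitz and $H(0)=0$. By strong convexity,
$$|\hat\theta|\le\frac{|S|}m,\qquad |\hat\theta-\tilde\theta|\le\frac1m\Big|\sum_i\nabla r(\tilde\theta,z_i)\Big|.$$
Let $u_i=\nabla r(H((S-X_i)/m),z_i)$, and let $u_{ij}$ be the same expression with $X_j$ removed as well. Then $\mathrm E|u_i|^2\le\kappa^2\tau/m$. Both $u_i$ and $u_{ij}$ have mean zero over $z_i$, and $u_{ij}$ does not depend on $z_j$. So for $i\ne j$,
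$$\mathrm E\langle u_i,u_j\rangle=\mathrm E\langle u_i-u_{ij},u_j-u_{ji}\rangle\le\kappa^2\tau/m^2.$$
Thus $\mathrm E|\sum_iu_i|^2\le2\kappa^2\tau$. Since $|\nabla r(\tilde\theta,z_i)-u_i|\le\kappa|X_i|/m$, it follows that $\mathrm E|\hat\theta-\tilde\theta|^2\le9\kappa^2\tau/m^2$.

Next, $\mathrm E|S|^4\le m\mathrm E|X|^4+3m^2\tau^2\le4m^2\tau^2$. As $|r(\hat\theta,z)|\le\kappa|\hat\theta|^2/2$, we obtain $\mathrm E\,r(\hat\theta,z)^2\le\kappa^2\tau^2/m^2$.

The kernel $f$ of $\mathcal A$ satisfies $f-\tilde f=r(\hat\theta,z)-\langle X,\hat\theta-\tilde\theta\rangle$. By these estimates, (9), and the assumption on $n$,
$$\|f-\tilde f\|\le\frac{4\kappa\tau}m\le4\kappa^2\sqrt{\frac dm}\,\|\tilde f\|\le\frac{\|\tilde f\|}{2\sqrt{k-1}}.$$
Hence $\|f\|\ge\|\tilde f\|/2$ and
$$\|f\|_{\rm cv}\le\|\tilde f\|_{\rm cv}+\sqrt k\,\|f-\tilde f\|\le\|\tilde f\|_{\rm cv}+\|\tilde f\|.$$
Applying Theorem 1 to $\tilde f$ completes the proof. □

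## 9. Conclusions

For regularized mean estimation with bounded condition number and arbitrary offsets, we determined both the worst-case variance reduction and the worst-case exchange ratio up to constants. The distribution-free guarantee for the sample mean tolerates changes in curvature of order $d^{-1/4}$ and no more.

We have not determined the dependence on $\kappa$ when $\kappa$ is large, nor the worst case when the offset must be zero. It would also be interesting to know whether the moment and fold-size conditions of Theorem 4 can be removed.
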